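# Online Switched System Identification Without Initialization: Bounded Misassignments and Sharp Separation Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies online identification of Switched AutoRegressive eXogenous (SARX) systems with $m$ subsystems, arbitrary switching, noise bound $n_{\max}$, and output separation $\psi$. For $\psi>3n_{\max}$, Du, Ozay and Balzano proved convergence to a noise floor from accurate initial estimates, and left global convergence open. We show that no initialization is needed in this whole range. Our algorithm has bounded memory, its total number of misassignments is bounded independently of the horizon, and its estimates eventually equal those computed from the true switching sequence. For martingale difference noise the constant $3$ is optimal. When $\psi=(3+\lambda)n_{\max}$ with $0<\lambda\le1$, the optimal number of misassignments is $\lambda^{-\lfloor m/2\rfloor}$, up to logarithms and factors polynomial in the other parameters. For i.i.d. noise of unknown law, the sharp threshold is $2n_{\max}$. A bounded number of steps use an exponential search, and we show that polynomial time would solve a version of Learning With Errors.

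## 1 Introduction

A SARX system produces each output from one of several linear subsystems, and the active subsystem is not observed. An online identifier must label each sample on arrival and keep a parameter estimate for every subsystem. Wrong labels corrupt the estimates, and poor estimates cause wrong labels. We ask when this cycle can be broken without initial estimates, and how many wrong labels it costs.

### 1.1 Prior Work

The recursive algebraic method [17] converges on noiseless data under excitation in a lifted space. Two-step methods [4, 11] alternate between assigning a sample and updating the chosen estimate. Our starting point is the local convergence theorem of Du, Ozay and Balzano [10] for such a method, recalled in Section 3.

Later global results concern other data models. Liu, Liu and Guo [13, 14] treat online mixed linear regression with two components. For Gaussian noise, randomly drawn labels and bounded regressors, [14] bounds the excess misclassification count up to time $T$ by $O(\sqrt{T\log T})$. Block, Simchowitz and Tedrake [7] obtain sublinear prediction regret for smoothed piecewise affine systems. Cao, Qi and Wang [9] learn mixtures of regressions offline in polynomial time from i.i.d. Gaussian regressors. These works do not assume output separation, and they do not bound the total number of misassignments under arbitrary switching.

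Several of our tools are known. Counting regressors in a hyperplane underlies the batch identifiability results [3, 15] and the anti-concentration condition of [12]. Extracting one subsystem at a time is used in [5]. Selection from a net by pairwise tests is due to Le Cam and Birgé [6], and we test means by betting as in [18]. Separation conditions for nonparametric mixtures are discussed in [2].

### 1.2 Contributions and Outline

Our main result, Theorem 11, removes the initialization and both signal-to-noise ratio (SNR) assumptions from the theorem of [10]. It also weakens the excitation assumption, removes the noise floor, and allows any failure probability. The algorithm differs from that of [10]. Its new ingredient is a system of bets under which two models that keep disagreeing cannot both survive (Lemma 8).

Together with lower bounds, this gives the following picture, which to our knowledge is new.

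| Noise | $\psi/n_{\max}$ | Worst-case total misassignments |
|---|---|---|
| martingale difference | $\le 3$ | infinite |
| martingale difference | $3+\lambda$, $0<\lambda<1$ | $\lambda^{-\lfloor m/2\rfloor}$, up to the factors above |
| martingale difference | $\ge4$ | polynomial |
| i.i.d., unknown law | $\le2$ | infinite |
| i.i.d., unknown law | $>2$ | bounded |

Section 2 formulates the problem, and Section 3 examines the existing guarantee. Section 4 gives the algorithm, Section 5 the theoretical results, and Section 6 the extensions. All proofs are in the appendices.

## 2 Problem Formulation

### 2.1 SARX System

Let $\phi_t=[y_{t-1},\dots,y_{t-n_a},u_{t-1},\dots,u_{t-n_c}]^\top\in\mathbb R^n$ collect past outputs and inputs. The system is
$$y_t=w_{z_t}^\top\phi_t+n_t,\qquad z_t\in[m],\quad m\ge2 .$$
Our upper bounds do not use the form of $\phi_t$, so they also cover several inputs. The horizon may be finite or infinite. Let $r(i,t)$ be the number of $\tau\le t$ with $z_\tau=i$.

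Fix a filtration for which $\phi_t,z_t$ are $\mathcal F_{t-1}$-measurable and $n_t$ is $\mathcal F_t$-measurable. The input and the switching may thus depend on the whole past.

### 2.2 Assumptions

**Assumption 1.** The parameters are fixed, and $\|w_i\|\le w_{\max}$ for all $i$.

**Assumption 2.** $\mathbb E[n_t\mid\mathcal F_{t-1}]=0$ and $|n_t|\le n_{\max}$, where $n_{\max}>0$.

**Assumption 3.** $\|\phi_t\|\le\phi_{\max}$ for all $t$.

**Assumption 4.** There are $s>0$, $N\ge0$ and $0\le\rho<1/m$ such that, for all $i,t$ and all unit vectors $c$,
$$\#\{\tau\le t:\ z_\tau=i,\ |c^\top\phi_\tau|<s\}\le N+\rho\, r(i,t).$$

**Assumption 5.** $|(w_j-w_{z_t})^\top\phi_t|\ge\psi$ for all $t$ and all $j\ne z_t$.

Assumption 5 and the bound in Assumption 3 come from [10]. Assumption 2 is our martingale form of the zero-mean hypothesis there, where the proofs treat $n_t$ as independent of $\phi_t$. It lets the noise law vary with time and with the subsystem. The constants are known to the algorithm, except in Corollary 13.

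### 2.3 Goal

After seeing $(\phi_t,y_t)$, the algorithm outputs a label $\hat z_t\in[m]$ and estimates $\hat w_{i,t}$. We want consistent estimates and a bound, uniform in $T$, on
$$M_T=\min_\pi\#\{t\le T:\hat z_t\ne\pi(z_t)\},$$
where $\pi$ ranges over permutations of $[m]$.

## 3 Drawbacks of the Existing Guarantee

Theorem 17 of [10] assumes two-sided SNR bounds $S_{\min}\le\|\phi_t\|/|n_t|\le S_{\max}$. It also assumes that every set $S$ of $N_R$ times satisfies
$$s_{\min}^2I\preceq\textstyle\sum_{t\in S}\phi_t\phi_t^\top\preceq s_{\max}^2I.\tag{1}$$
For initial errors at most $\epsilon_0$, it gives correct labels and convergence to a noise floor with probability at least
$$1-\frac{2m}{\epsilon'}\sqrt{N_R\Big(\epsilon_0^2+\frac{N_R}{S_{\min}^2}\Big)},\qquad \epsilon'=\frac{\psi-3n_{\max}-n_{\max}/(\nu S_{\min})}{2\phi_{\max}}>0,$$
where $\nu>0$ is a tuning parameter.

This is informative only when $\epsilon_0<\epsilon'/(2m\sqrt{N_R})$, and the failure bound stays positive even when $\epsilon_0=0$. Moreover, for $n\ge2$, condition (1) cannot hold on an infinite horizon (Lemma 6).

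A toy example shows what a global method must overcome. Let $\phi_t=1$, $n_{\max}=1$, and let $y_t$ be uniform on $\{0,2,4\}$. The grouping $\{0\},\{2,4\}$ has means $0$ and $3$. The grouping $\{0,2\},\{4\}$ has means $1$ and $4$. Both are valid models with $\psi=3$, so the data do not determine the labels. For $3<\psi<4$, longer interlaced chains of means can still be almost indistinguishable. Our test is designed for these chains.

## 4 The Algorithm

Let $\psi>3n_{\max}$ and $0<\delta<1/2$. Define
$$\epsilon=\frac{\psi-2n_{\max}}{2\phi_{\max}},\qquad\lambda=\min\Big\{1,\frac{\psi}{n_{\max}}-3\Big\},\qquad\Lambda=\lambda^{\lfloor m/2\rfloor},$$
$$\eta=\min\Big\{\frac{\lambda n_{\max}}{10m},\frac{s\epsilon}6\Big\},\qquad b=n_{\max}+2\eta,\qquad\gamma=\min\Big\{\frac{s^2\epsilon^2}{20n_{\max}^2},\frac{\Lambda}{8m^2}\Big\}.$$
Fix a smallest $(\eta/\phi_{\max})$-net of the ball of radius $w_{\max}$. A *model* is an $m$-tuple $V=(v_1,\dots,v_m)$ of net points. The number $H$ of models is at most $(1+2w_{\max}\phi_{\max}/\eta)^{mn}$.

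Call the noise *low* if $s\epsilon\ge3n_{\max}$, and put
$$Q=\begin{cases}0&\text{if the noise is low},\\ 3\gamma^{-1}\log(H/\delta)&\text{otherwise},\end{cases}\qquad R=\Big\lfloor\frac{mN+Q}{1-m\rho}\Big\rfloor.\tag{2}$$

**Algorithm 1.** Start with an empty buffer and $k=0$ anchors. For each sample $(\phi_t,y_t)$:

1. If no anchor claims the sample, add it to the buffer. Then repeat the following while $k<m$ and some valid model explains more than $R$ unclaimed buffer samples through a single component $v_j$:
   - increase $k$ by one and create the anchor $a_k=v_j$;
   - send to estimator $k$, in order, the earlier buffer samples that $a_k$ claims.
2. If an anchor now claims the sample, output the smallest such index as $\hat z_t$ and send the sample to that estimator. Otherwise output $\hat z_t=m$ and update no estimator.

Ties are broken by a fixed order. The terms are defined next.

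### 4.1 Making Assignments

An *anchor* is a vector that never changes once created. It *claims* $(\phi,y)$ if $|y-a^\top\phi|<\psi/2$. Since anchors do not move, one subsystem cannot take over the estimate of another.

### 4.2 Estimate Updates

Each estimator runs recursive least squares on the samples it receives. Estimates do not influence assignments, so any other single-system method can be used, including the Kaczmarz update of [10].

### 4.3 Testing Models

The *centers* of $V$ at $\phi$ are the numbers $v_j^\top\phi$. A center is *isolated* if it is at distance at least $\psi-2\eta$ from the other $m-1$ centers of $V$. The model *explains* $(\phi,y)$ *through* $v_j$ if $v_j^\top\phi$ is isolated and within $n_{\max}+\eta$ of $y$. There is at most one such $j$.

For two models $V,U$, form a bipartite graph on their isolated centers at $\phi$. Join a center of $V$ to a center of $U$ when their distance is at most $2b$. Appendix A.3 shows that every component is a path $x_0\le\dots\le x_L$ with $L\le2m-1$. Give $x_k$ a *stake* $g_k\in[-1,1]$ as follows.

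- If $L=0$, let $g_0=0$.
- If $L=1$, let $g_0=-g_1=D/2$, where $D=\max\{0,(x_1-x_0-2\eta)/b\}$.
- If $L\ge2$, let $\theta_k=(x_k-x_{k-1})/b-1$ and $\ell=\lceil L/2\rceil$. With empty products equal to $1$, set
$$g_k=\frac{\theta_1\cdots\theta_k}{2(k+1)}\quad(k<\ell),\qquad g_k=-\frac{\theta_{k+1}\cdots\theta_L}{2(L-k+1)}\quad(k\ge\ell).$$

Each stake bets that the residual points toward the middle of the path. If $V$ explains $(\phi,y)$ through a center $x$ with stake $g$, the payoff against $V$ is
$$f(V,U)=1+\frac{g(y-x)-|g|\eta}{b}\ \ge0 .$$

A model $V$ is *valid* if it explains every buffer sample and
$$C(V,U):=\prod_{\tau\text{ in the buffer}}f_\tau(V,U)\le H/\delta\quad\text{for every model }U.\tag{3}$$
Condition (3) is omitted when the noise is low.

## 5 Theoretical Results

The main result is Theorem 11, and Theorems 14 and 15 show that it is sharp. We use the following notation.

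- $W^\circ$ is a fixed model with $\|w_i^\circ-w_i\|\le\eta/\phi_{\max}$ for all $i$. By Assumptions 2, 3 and 5, it explains sample $t$ through $w^\circ_{z_t}$.
- A vector $a$ is *accurate for* $i$ if $\|a-w_i\|<\epsilon$.
- Subsystem $i$ is *anchored* if some anchor is accurate for it.

### 5.1 Preliminary Results

The first lemma compares the two excitation conditions.

**Lemma 6.** *Let Assumption 3 hold.*

*(i) Condition (1) implies Assumption 4 with $N=N_R-1$, $\rho=0$ and $s=s_{\min}/\sqrt{N_R}$.*

*(ii) If $n\ge2$, no infinite sequence satisfies (1) with $s_{\min}>0$.*

*(iii) Let $(\phi_t,z_t)$ be stationary and ergodic. Suppose $P(c^\top\phi_t=0\mid z_t=i)<1/m$ for all $c\ne0$ and all $i$ of positive probability. Then Assumption 4 holds almost surely, with a finite random $N$.*

**Lemma 7.** *Let Assumptions 2, 3 and 5 hold with $\psi>2n_{\max}$. A vector accurate for $i$ claims sample $t$ if and only if $z_t=i$.*

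**Lemma 8.** *Suppose $V$ and $U$ explain the same sample through centers $x$ and $x'$. Then $f(V,U)f(U,V)\ge1$. If $|x-x'|\ge s\epsilon-\eta$, then $f(V,U)f(U,V)\ge1+\gamma$.*

### 5.2 Valid Anchors

Let $I_t$ indicate that $z_t$ is not anchored at the start of step $t$. Let $\mathcal E$ be the event that
$$\prod_{\tau\le t,\ I_\tau=1}f_\tau(W^\circ,U)\le H/\delta\quad\text{for all }t\text{ and all }U .$$
When the noise is low, let $\mathcal E$ be the sure event.

**Lemma 9.** *Under Assumptions 1, 2, 3 and 5, $P(\mathcal E)\ge1-\delta$.*

**Lemma 10.** *Suppose in addition that $\mathcal E$ occurs and Assumption 4 holds. At the end of every step $t$:*

*(a) each anchor is accurate for exactly one subsystem, and these subsystems are distinct;*

*(b) every subsystem with $r(i,t)>R$ is anchored.*

### 5.3 Global Convergence Results

**Theorem 11 (Global Convergence).** *Let Assumptions 1, 2, 3 and 5 hold with $\psi>3n_{\max}$. There is an event of probability at least $1-2\delta$ on which Assumption 4 implies the following, for one permutation $\pi$.*

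*(i) We have $\hat z_t=\pi(z_t)$ whenever $r(z_t,t)>R$, and*
$$\sup_TM_T\le(m-1)R\le\frac{m(m-1)N+(m-1)Q}{1-m\rho}.$$

*(ii) Whenever $r=r(i,t)>R$, estimator $\pi(i)$ has received exactly the $r$ samples of subsystem $i$, and*
$$\|\hat w_{\pi(i),t}-w_i\|^2\le\frac{6n_{\max}^2}{s^2r}\Big[n\log\Big(1+\frac{r\phi_{\max}^2}{ns^2}\Big)+2\log\frac m\delta\Big].\tag{4}$$

*(iii) At most $m(R+1)$ samples ever enter the buffer. Every other step costs $O(mn+n^2)$ operations.*

*When the noise is low, (i) and (iii) follow deterministically from Assumption 4, even without the zero-mean condition.*

No dwell time or visit frequency is required. Since $\epsilon\ge\psi/(6\phi_{\max})$,
$$Q=O\Big(\Big[\frac{n_{\max}^2\phi_{\max}^2}{s^2\psi^2}+\frac{m^2}{\lambda^{\lfloor m/2\rfloor}}\Big]\Big[mn\log\Big(1+\frac{2w_{\max}\phi_{\max}}\eta\Big)+\log\frac1\delta\Big]\Big).$$
In particular, $w_{\max}$ enters only through a logarithm.

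When good initial estimates exist, Lemma 7 alone gives an elementary improvement of the local theorem.

**Corollary 12 (Local Convergence).** *Let Assumptions 2, 3 and 5 hold with $\psi>2n_{\max}$. Use initial estimates with $\|\hat w_{i,0}-w_i\|<\epsilon$ as anchors. Then every label is correct and no search is run. Under Assumption 4, with probability at least $1-\delta$, (4) holds for all $r>mN/(1-m\rho)$.*

This radius exceeds that of [10] by a factor greater than $2m\sqrt{N_R}$. At the other extreme, storing the whole history removes the need to know the constants.

**Corollary 13 (Almost Sure Convergence).** *There is an online algorithm, given only $m$, $n$ and $n_{\max}$, with the following property. Suppose Assumptions 1–5 hold with $\psi>3n_{\max}$, where the constants of Assumption 4 may be random. Then almost surely $\sup_TM_T<\infty$, and the estimate of every subsystem that is active infinitely often converges to its parameter.*

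### 5.4 Lower Bounds

These bounds hold for all algorithms, including randomized ones with unlimited memory and computation.

**Theorem 14 (Sharp Separation).** *Consider scalar systems with $\phi_t=u_{t-1}=1$ and $w_{\max}=4mn_{\max}$. Assumption 4 then holds with $s=1$ and $N=\rho=0$. In each case below, every algorithm has an instance satisfying Assumptions 1–5 with the stated property.*

*(i) If $\psi\le3n_{\max}$, then $\limsup_T M_T/T\ge1/6$ with probability at least $1/2$.*

*(ii) If $\psi=(3+\lambda)n_{\max}$ with $0<\lambda<1$ and $\lambda^{-\lfloor m/2\rfloor}\ge600$, then $\sup_TM_T\ge\lambda^{-\lfloor m/2\rfloor}/36$ with probability at least $3/8$.*

For these systems and fixed $\delta$, Theorem 11 gives $O(m^4\lambda^{-\lfloor m/2\rfloor}\log(m/\lambda))$. So the exponent $\lfloor m/2\rfloor$ is exact. For a fixed ratio $\psi/n_{\max}$, a bound polynomial in $m$ exists if and only if the ratio is at least $4$.

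**Theorem 15 (Sharp Excitation).** *Let $n\ge2$, $0\le\rho\le1/m$ and $J\in\mathbb N$. Put $T=Jm^n$ and $N=m^{n-2}(1+(1-m\rho)(J-1))$. For every algorithm there is a noiseless static system with $n$ inputs and $\psi=1/m$ that satisfies the inequality of Assumption 4 up to time $T$, with $s$ depending only on $m,n$, and for which*
$$\mathbb E M_T\ge(1-n^{-1/2})\,m(m-1)\,Jm^{n-2}.$$

For $\rho<1/m$, we have $Jm^{n-2}\sim N/(1-m\rho)$ as $J\to\infty$. For general regressors, the low-noise bound $m(m-1)N/(1-m\rho)$ therefore cannot be improved by any constant factor uniformly in $n$. For $\rho=1/m$, $N$ stays fixed while the errors grow linearly, so $\rho<1/m$ is necessary.

## 6 Discussions and Extensions

### 6.1 Identically Distributed Noise

In Theorem 14 the noise law depends on the subsystem. A common law lowers the threshold, even when that law is unknown.

**Theorem 16.** *Suppose also that $n_t$ is independent of $\mathcal F_{t-1}$ and has the same unknown law for all $t$. For every $\psi>2n_{\max}$, a variant of Algorithm 1 satisfies (i)–(iii) of Theorem 11 with the same probability. Here $R$ is finite and depends only on $m,n,\delta$ and the constants of the assumptions. For $\psi\le2n_{\max}$, some instance forces $\liminf_T M_T/T\ge1/4$ almost surely.*

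The proof uses compactness and gives no explicit value of $R$.

### 6.2 Computational Cost

The search in Algorithm 1 ranges over pairs of models, so its time is exponential in $mn$. The next reduction indicates that polynomial time should not be expected. A related link between mixtures and lattice problems appears in [8].

**Proposition 17.** *Let $x\in\{0,1\}^d$ be nonzero. Consider i.i.d. samples $(u_t,\ x^\top u_t+n_t\bmod1)$, where $u_t$ is uniform on $[0,1)^d$ and $n_t$ is independent of $u_t$, has mean zero, and satisfies $|n_t|\le d^{-\log d}$. Suppose some algorithm has guarantee (4) of Theorem 11 and takes polynomial time per step. Then, for large $d$, a list of $d$ vectors containing $x$ can be found in polynomial time with probability at least $1/2$.*

This is a binary-secret version of Learning With Errors [16], for which no polynomial-time algorithm is known.

## 7 Conclusions

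Under output separation, initialization can be traded for a bounded number of misassignments. This is possible exactly above $3n_{\max}$ for martingale difference noise, and exactly above $2n_{\max}$ for i.i.d. noise. Three questions remain.

- What is the optimal number of misassignments for i.i.d. noise when $2<\psi/n_{\max}<4$?
- What are the optimal polynomial factors in $Q$?
- Can the shift structure of single-input regressors reduce the constant $m(m-1)$?

## A Proofs for Preliminary Results in Section 5.1

### A.1 Proof for Lemma 6

(i) If $N_R$ times satisfied $|c^\top\phi_t|<s_{\min}/\sqrt{N_R}$ for one unit vector $c$, they would violate (1).

(ii) A bounded sequence has a subsequence converging to some $\phi$. Sums of $\phi_t\phi_t^\top$ over $N_R$ late terms of this subsequence tend to the singular matrix $N_R\phi\phi^\top$.

(iii) For each unit $c$, choose $s_c>0$ with $P(|c^\top\phi_t|<2s_c\mid z_t=i)<1/m$ for all $i$ of positive probability. Finitely many of the balls $B(c,s_c/\phi_{\max})$ cover the sphere. Let $s$ be the least of their $s_c$, and let $\rho<1/m$ exceed all the corresponding probabilities.

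If $c'$ lies in the ball around $c$, then $|c'^\top\phi_t|<s$ implies $|c^\top\phi_t|<2s_c$. By the ergodic theorem, each of these finitely many events eventually occurs at most $\rho\,r(i,t)$ times among the samples of subsystem $i$. A finite $N$ covers the earlier times. ∎

### A.2 Proof for Lemma 7

If $a$ is accurate for $i$, then $|(a-w_i)^\top\phi_t|<\psi/2-n_{\max}$. The residual $|y_t-w_i^\top\phi_t|$ is at most $n_{\max}$ when $z_t=i$, and at least $\psi-n_{\max}$ otherwise. The triangle inequality gives both directions. ∎

### A.3 Proof for Lemma 8

Put $\lambda'=\lambda(1-1/m)$. Since $(8+2\lambda')\eta\le10\eta\le(\lambda-\lambda')n_{\max}$ and $\eta\le n_{\max}/20$,
$$\psi-2\eta\ge(3+\lambda')b,\qquad b\le1.1\,n_{\max}.\tag{5}$$
Bernoulli's inequality gives $(\lambda')^{\lfloor m/2\rfloor}\ge\Lambda/2$.

*Structure of the graph.* Two neighbors of a vertex are isolated centers of one model, so they are at least $(3+\lambda')b$ apart. Both are within $2b$ of the vertex. They therefore lie on opposite sides of it, each at distance at least $(1+\lambda')b$. Hence every component is a monotone path, with at most $2m$ vertices.

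For $L\ge2$, this also gives $\lambda'\le\theta_k\le1$ and $\theta_k+\theta_{k+1}\ge1+\lambda'$. Since $(1-\theta_k)(1-\theta_{k+1})\ge0$, we get $\theta_k\theta_{k+1}\ge\lambda'$. Grouping factors in pairs and using $\lceil(m-1)/2\rceil=\lfloor m/2\rfloor$ shows that
$$\text{a product of at most }m-1\text{ consecutive }\theta_k\text{ lies in }[\Lambda/2,1].\tag{6}$$
Both $\ell-1$ and $L-\ell$ are at most $m-1$, so (6) applies to every product in the stakes.

The centers $x,x'$ are within $n_{\max}+\eta=b-\eta$ of $y$. They thus form an edge $\{x_{k-1},x_k\}$. There are three cases.

*Case 1: $L=1$.* If $D=0$, both payoffs equal $1$. Otherwise let $\alpha=(y-x_0-\eta)/b$ and $\beta=(x_1-y-\eta)/b$. Then $|\alpha|,|\beta|\le1$ and $\alpha+\beta=D$. The product of the payoffs is
$$(1+D\alpha/2)(1+D\beta/2)=1+D^2/2+D^2\alpha\beta/4\ge1+D^2/4 .$$
If $|x-x'|\ge s\epsilon-\eta$, then $D\ge(s\epsilon-3\eta)/b\ge s\epsilon/(2.2\,n_{\max})$, so $D^2/4\ge\gamma$.

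*Case 2: $L\ge2$ and $k\ne\ell$.* Suppose $k<\ell$. Let $P=\theta_1\cdots\theta_k$, $\alpha=(y-x_{k-1}-\eta)/b$ and $\beta=(x_k-y+\eta)/b$. Then $\beta\le1$ and $\alpha+\beta=1+\theta_k$, so $\alpha\ge\theta_k$. The product is
$$(1+g_{k-1}\alpha)(1-g_k\beta)\ge\Big(1+\frac P{2k}\Big)\Big(1-\frac P{2k+2}\Big)=1+\frac{2P-P^2}{4k(k+1)}\ge1+\frac{\Lambda}{8m^2},$$
by (6) and $k\le m-1$. For $k>\ell$, reflect the line and use the index $L-k+1\le m-1$ in place of $k$.

*Case 3: $L\ge2$ and $k=\ell$.* Let $\alpha=(y-x_{\ell-1}-\eta)/b$ and $\beta=(x_\ell-y-\eta)/b$. Both are at least $\theta_\ell\ge0$, and $\alpha+\beta\ge1-2\eta/b\ge1/2$. By (6), $g_{\ell-1}$ and $-g_\ell$ are at least $\Lambda/(4m)$. Hence
$$(1+g_{\ell-1}\alpha)(1+|g_\ell|\beta)\ge1+\frac\Lambda{8m}\ge1+\gamma .\qquad∎$$

## B Proofs for Valid Anchors in Section 5.2

### B.1 Proof for Lemma 9

Fix $U$. The indicator $I_t$, the center $x=(w_{z_t}^\circ)^\top\phi_t$ and its stake are $\mathcal F_{t-1}$-measurable. Also $|\mathbb E[y_t-x\mid\mathcal F_{t-1}]|\le\eta$. Therefore $\mathbb E[f_t(W^\circ,U)\mid\mathcal F_{t-1}]\le1$.

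The product defining $\mathcal E$ is thus a nonnegative supermartingale starting at $1$. By Ville's maximal inequality, it ever exceeds $H/\delta$ with probability at most $\delta/H$. A union bound over $U$ finishes the proof. ∎

### B.2 Proof for Lemma 10

We use induction over steps and, within a step, over anchor creations. As long as (a) has held, Lemma 7 shows that the buffer consists of the times with $I_\tau=1$. So $W^\circ$ is valid on $\mathcal E$. The unclaimed buffer samples are exactly all samples of the unanchored subsystems. By (b) at the previous step, each such subsystem has at most $R+1$ samples.

Suppose a component $v$ of a valid model $V$ is about to become an anchor. Assume, for a contradiction, that $\|v-w_i\|\ge\epsilon$ for every unanchored $i$ that has been active.

Apply Assumption 4 in the direction of $v-w_i$. At most $N+\rho(R+1)$ samples of each such subsystem satisfy $|(v-w_i)^\top\phi_\tau|<s\epsilon$. The model $V$ explains at least $R+1$ unclaimed samples through $v$. By (2), at least
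$$(1-m\rho)(R+1)-mN>Q\tag{7}$$
of them satisfy $|(v-w_{z_\tau})^\top\phi_\tau|\ge s\epsilon$.

If the noise is low, no such sample exists. Indeed, both $v^\top\phi_\tau$ and $w_{z_\tau}^\top\phi_\tau$ are close to $y_\tau$, and they differ by at most $2n_{\max}+\eta<s\epsilon$.

Otherwise, on each of these samples the explaining centers of $V$ and $W^\circ$ differ by at least $s\epsilon-\eta$. Apply Lemma 8 to every buffer sample and use $\log(1+\gamma)\ge2\gamma/3$:
$$C(V,W^\circ)\,C(W^\circ,V)>(1+\gamma)^Q\ge(H/\delta)^2 .$$
This is impossible, because both models satisfy (3).

So $v$ is accurate for some unanchored $i$ that has been active. Assumption 5 gives $\|w_i-w_j\|\ge\psi/\phi_{\max}>2\epsilon$ for $j\ne i$, so $v$ is accurate for no other subsystem. This preserves (a).

If an unanchored subsystem $i$ has more than $R$ samples, then $k<m$ and the valid model $W^\circ$ explains all of them through $w_i^\circ$. The loop cannot stop in that state. A step that skips the loop changes no count of an unanchored subsystem. This proves (b). ∎

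## C Proofs for Global Convergence in Section 5.3

### C.1 Proof for Theorem 11

Work on $\mathcal E$, with Assumption 4 in force. Let $\pi$ send the subsystem of anchor $a_k$ to $k$, and extend it to a permutation.

By Lemmas 7 and 10, a sample is labeled correctly if its subsystem is anchored by the end of that step. Each subsystem has at most $R$ other samples, and they receive label $m$. This label is correct for $\pi^{-1}(m)$. That proves (i).

Each subsystem puts at most $R+1$ samples in the buffer. Any other step evaluates at most $m$ residuals and makes one least squares update. That proves (iii).

When a subsystem is anchored, all its earlier samples are in the buffer and are sent to its estimator. Lemma 7 then gives the first claim of (ii).

For (4), fix $i$ and define
$$G_t=\sum_{\tau\le t,\ z_\tau=i}\phi_\tau\phi_\tau^\top,\qquad S_t=\sum_{\tau\le t,\ z_\tau=i}\phi_\tau n_\tau .$$
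The vectors $\phi_\tau\mathbf 1\{z_\tau=i\}$ are predictable, and the noise is conditionally $n_{\max}$-sub-Gaussian. Under these two conditions, [1, Theorem 1] states that with probability at least $1-\delta/m$, for all $t$,
$$S_t^\top(G_t+s^2I)^{-1}S_t\le n_{\max}^2\big[\log\det(I+G_t/s^2)+2\log(m/\delta)\big].$$
Intersect these $m$ events with $\mathcal E$.

If $r>R$, then $r>mN/(1-m\rho)$, so $N+\rho r<r/m\le r/2$. Assumption 4 gives $G_t\succeq(s^2r/2)I$, and hence $G_t+s^2I\preceq3G_t$. The least squares error satisfies
$$\|G_t^{-1}S_t\|^2\le\frac6{s^2r}\,S_t^\top(G_t+s^2I)^{-1}S_t .$$
Finally, $\det(I+G_t/s^2)\le(1+r\phi_{\max}^2/(ns^2))^n$ by the arithmetic–geometric mean inequality. ∎

### C.2 Proof for Corollary 12

By Lemma 7, each sample is claimed by its own anchor and by no other. The derivation of (4) used only correct labels and $r>mN/(1-m\rho)$. ∎

### C.3 Proof for Corollary 13

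Let copy $k\ge2$ of Algorithm 1 use
$$\psi=3n_{\max}+1/k,\qquad w_{\max}=\phi_{\max}=N=1/s=k,\qquad\rho=(1-1/k)/m,\qquad\delta=2^{-k}.$$
These constants are admissible for all large $k$. The events in Theorem 11 do not depend on whether Assumption 4 holds. By the Borel–Cantelli lemma, almost surely there is $k_0$ such that the conclusions of Lemma 10 and Theorem 11 hold for every copy $k\ge k_0$.

At time $t$, run copies $2,\dots,t$ on the stored history. Among the anchors claiming sample $t$, select one from the highest copy. Give the sample a *name*, the earliest time that this anchor claims. If there is no such anchor, use the name $0$.

For all large $t$, subsystem $z_t$ is active infinitely often and is anchored by copy $k_0$. The selected anchor then comes from a copy $k\ge k_0$, so it claims exactly the samples of $z_t$. Thus, after some time $t_0$, the name is the first activation time of $z_t$.

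Keep names in a table with $m$ slots, and output the slot of the current name. A missing name overwrites the least recently used slot. At most $m$ names occur after $t_0$, so no name used after $t_0$ is overwritten. Hence $\sup_TM_T<\infty$.

For the current slot, output least squares on all samples claimed by the selected anchor. After $t_0$ this is the estimate computed from the true labels, which converges by (4) for copy $k_0$. ∎

## D Proofs for Lower Bounds in Section 5.4

### D.1 Proof for Theorem 14

Scale so that $n_{\max}=1$. Fix $1\le h\le m/2$ and $0\le\lambda<1$. Define $0=x_0<\dots<x_{4h-1}$ by letting $x_k-x_{k-1}$ equal $1+\lambda$ for odd $k$ and $2$ for even $k$. For $0\le k\le4h$, define points and weights, with $0^0=1$:
$$Y_k=\begin{cases}x_k-1,&k\le2h,\\x_{k-1}+1,&k\ge2h,\end{cases}\qquad p_k=\lambda^{\lfloor|k-2h|/2\rfloor}.$$

Each $x_k$ is within $1$ of $Y_k$ and $Y_{k+1}$, and
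$$p_k(x_k-Y_k)=p_{k+1}(Y_{k+1}-x_k).\tag{8}$$
For even $k<2h$, the two distances are $1$ and $\lambda$, and $p_k=\lambda p_{k+1}$. For odd $k<2h$, both distances are $1$, and $p_k=p_{k+1}$. The other cases follow by symmetry.

Let $Z=\sum_{k=0}^{4h-1}p_k=\sum_{k=1}^{4h}p_k\ge3$. Each of two systems draws i.i.d. indices $k$ with probabilities $p_k/Z$ and outputs $Y_k$.

- System A draws from $\{0,\dots,4h-1\}$ and has parameters $x_j$ with $j$ even.
- System B draws from $\{1,\dots,4h\}$ and has parameters $x_j$ with $j$ odd.

In both, indices $j$ and $j+1$ belong to the subsystem with parameter $x_j$. The remaining $m-2h$ subsystems are inactive, with parameters $-4,-8,\dots$. Draw the subsystem first and the index second. Then (8) gives Assumption 2, and Assumption 5 holds with $\psi=3+\lambda$.

Couple the systems so that their indices agree, except that A draws $0$ when B draws $4h$. Use the same internal randomness for the algorithm. Suppose the streams agree up to time $T$, so that the output labels agree too.

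Indices $2h$ and $2h+1$ share a subsystem in A but not in B. Form disjoint pairs consisting of one sample of each index. Equal labels on a pair give an error in B, and unequal labels give an error in A, whatever the permutations. If $T_k$ counts index $k$, then
$$M_T^A+M_T^B\ge\min\{T_{2h},T_{2h+1}\}.\tag{9}$$

(i) Take $h=1$ and $\lambda=0$. The streams always agree, and both counts divided by $T$ tend to $1/3$. By (9), almost surely one of the two systems has $\limsup_TM_T/T\ge1/6$. One of them does so with probability at least $1/2$.

(ii) Take $h=\lfloor m/2\rfloor$ and $T=\lfloor Z\lambda^{-h}/8\rfloor$. The streams differ with probability at most $T\lambda^h/Z\le1/8$. Both counts are binomial with mean
$$\mu=T/Z\ge\lambda^{-h}/8-1/3\ge\lambda^{-h}/9\ge64 .$$
By Chebyshev's inequality, each is below $\mu/2$ with probability at most $1/16$. So $M_T^A+M_T^B\ge\mu/2$ with probability at least $3/4$. One system therefore has $M_T\ge\mu/4\ge\lambda^{-h}/36$ with probability at least $3/8$. ∎

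### D.2 Proof for Theorem 15

Sweep $J$ times through all $x\in[m]^n$, presenting $\phi=(1/x_1,\dots,1/x_n)^\top$ and $y=1$. For each $l\in[n]$, this same stream is generated without noise by $w_i=ie_l$ and $z=x_l$, where $e_l$ is a coordinate vector. The separation is at least $1/m$.

Choose $s$ so that $s\sqrt n$ is below the least singular value of every invertible matrix formed from $n$ of these regressors. For a unit vector $c$, the regressors with $|c^\top\phi|<s$ then cannot span $\mathbb R^n$. They lie in a hyperplane through the origin.

Such a hyperplane contains at most $m^{n-2}$ of the $m^{n-1}$ regressors with $x_l=i$. If its normal is parallel to $e_l$, it contains none. Otherwise it determines one free coordinate from the others.

During sweep $j+1$, the count in Assumption 4 is thus at most $(j+1)m^{n-2}$, while $r(i,t)\ge jm^{n-1}$. The count exceeds $\rho\,r(i,t)$ by at most $m^{n-2}(1+j(1-m\rho))\le N$.

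Fix the algorithm's outputs. Let $M^{(l)}$ be the error count for system $l$, attained by $\pi_l$. Define sequences in $\mathbb R^m$ by
$$F_t=e_{\hat z_t}-\tfrac1m\mathbf 1,\qquad F^{(l)}_t=e_{\pi_l(x_{t,l})}-\tfrac1m\mathbf 1,$$
with the inner product averaged over $t\le T$. All have squared norm $1-1/m$. The $F^{(l)}$ are orthogonal, because the coordinates of a uniform $x$ are independent. Also $\langle F,F^{(l)}\rangle=1-1/m-M^{(l)}/T$.

The Cauchy–Schwarz inequality gives $\sum_l\langle F,F^{(l)}\rangle\le\sqrt n\,(1-1/m)$. Therefore
$$\frac1n\sum_lM^{(l)}\ge T\Big(1-\frac1m\Big)\big(1-n^{-1/2}\big).$$
Take expectations and choose the worst $l$. ∎

## E Proofs for Extension Results in Section 6

### E.1 Proof for Theorem 16

Scale so that $n_{\max}=1$. In this proof, fix $b$ and $\psi'$ with $2<2b<\psi'<\psi$. Put $\kappa=(1-m\rho)/(10m)$. For an integer $K$, let $q(\xi)=((\xi/b)^k)_{k=1}^K$.

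**Claim.** *There is a $K$ with the following property. Let $X,X'\subset\mathbb R$ each have at most $m$ points, with gaps at least $\psi'$. Let $\mu,\mu'\in[-1,1]^K$ have first coordinate $0$. Then there are vectors $c_x,c'_{x'}\in[-K,K]^K$ such that*
$$c_x^\top(q(y-x)-\mu)+(c'_{x'})^\top(q(y-x')-\mu')\ge\mathbf 1\{|x-x'|\ge s\epsilon/2\}-\kappa\tag{10}$$
*whenever $x\in X$, $x'\in X'$ and $|y-x|,|y-x'|\le b$.*

*Proof of the claim.* Only pairs within $2b$ interact. We may treat each connected component separately and translate it into $[0,4mb]$.

Suppose the claim fails for every $K$. By the minimax theorem, each $K$ has a configuration and a law $P_K$ on its compact set of admissible triples $(x,x',y)$ such that
$$K\Delta_K<P_K(|x-x'|\ge s\epsilon/2)-\kappa .$$
Here $\Delta_K$ is the sum over $a\in X$ of $\|\mathbb E_{P_K}[\mathbf 1\{x=a\}(q(y-x)-\mu)]\|_1$, plus the same sum for $X'$. In particular, $\Delta_K\le1/K$.

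Pass to a subsequence on which $X$, $X'$, every coordinate of $\mu,\mu'$, and $P_K$ converge. Under the limit law, the closed event $|x-x'|\ge s\epsilon/2$ has probability at least $\kappa$. The conditional moments of $y-x$ given $x$ do not depend on $x$, and the first is zero. Moments determine bounded laws, so $y-x$ is independent of $x$ and has mean zero. The same holds for $y-x'$ and $x'$.

Let $y_0$ be the least point in the support of $y$. Since $\psi'>2b$, the event $y\le y_0+2b$ is the event that $x$ takes its least value of positive probability. It is also the corresponding event for $x'$. Conditioning on it shows that the two residual laws are translates of each other. Both have mean zero, so they are equal.

Dividing moment generating functions now shows that $x$ and $x'$ have the same law. They lie in one $\psi'$-separated set and differ by at most $2b$, so $x=x'$ almost surely. This contradiction proves the claim.

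*The variant.* Take $\eta=\min\{b-1,(\psi-\psi')/2,s\epsilon/2,\kappa/(2K^3)\}$. A model now also carries a vector $\mu$ from a sup-norm $\eta$-net of $\{\mu\in[-1,1]^K:\mu_1=0\}$, and $H$ counts these models. Isolation uses the distance $\psi'$, and explanation uses the tolerance $b$. The model $W^\circ$ carries a net point within $\eta$ of $\mathbb Eq(n_t)$.

For each pair of models and each $\phi$, take the least-norm solution of (10) for their isolated centers. It is unique by convexity, symmetric in the pair, and semialgebraic in $\phi$, hence measurable. With $B=2K^2+1$ and $\zeta=\kappa/B^2$, use the payoff
$$f=1+\zeta A,\qquad A=c_x^\top(q(y-x)-\mu)-\kappa,\qquad|A|\le B .$$
Always impose (3).

For $W^\circ$, each coordinate of $\mathbb E[q(y_t-x)-\mu\mid\mathcal F_{t-1}]$ has size at most $2K\eta$. Hence $\mathbb E[A\mid\mathcal F_{t-1}]\le2K^3\eta-\kappa\le0$, and Lemma 9 holds.

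Since $|\zeta A|\le1/2$, we have $\log f\ge\zeta A-\zeta^2B^2=\zeta(A-\kappa)$. By (10),
$$\log f(V,U)+\log f(U,V)\ge\zeta\big(\mathbf 1\{|x-x'|\ge s\epsilon/2\}-5\kappa\big).$$
In the proof of Lemma 10, the buffer has at most $m(R+1)$ samples. The indicator equals $1$ on every sample counted by the left side of (7). Summing gives
$$\log\big[C(V,W^\circ)C(W^\circ,V)\big]\ge\zeta\Big(\frac{(1-m\rho)(R+1)}2-mN\Big).$$
Choose $R$ so that the right side exceeds $2\log(H/\delta)$. This is possible because $H$ and $\zeta$ do not depend on $R$. Lemma 10 and the proof of Theorem 11 then apply unchanged.

*The converse.* Take $\phi_t=1$, two equally likely i.i.d. subsystems with parameters $0$ and $2$, and independent uniform noise on $\{-1,1\}$. Keep any other subsystems distant and inactive. The output equals $1$ half of the time, and on those steps the true label is a fair coin independent of the observations. For each permutation, every step therefore has conditional error probability at least $1/4$. The martingale strong law completes the proof. ∎

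### E.2 Proof for Proposition 17

Set $m=d$, $\phi_t=(u_t,1)$, $w_i=(x,1-i)$ and $z_t=1+\lfloor x^\top u_t\rfloor$. Then $\psi=1$, $n_{\max}=d^{-\log d}$, and we may take $w_{\max}=\phi_{\max}=2d$. The fractional part of $x^\top u_t$ is uniform. So $y_t$ equals the observed value except with probability at most $2n_{\max}$ per step.

We check Assumption 4. Given $z_t=i$, the vector $u_t$ is uniform on a convex set containing a cube of side $1/d$. To see this, restrict the coordinates in the support of $x$ to $[(i-1)/\|x\|_1,\,i/\|x\|_1)$. A convex body with a hyperplane section of area $A$ and normal width at least $1/d$ has volume at least $A/d^2$, by the cone formula. Every unit linear functional of $u_t$ thus has conditional density at most $d^2$.

Let $s=d^{-7/2}/16$, and let $(c,c_0)$ be a unit vector. If $\|c\|\le1/(2\sqrt d)$, then $|c^\top u_t+c_0|\ge(\sqrt3-1)/2>s$. Otherwise,
$$P(|c^\top u_t+c_0|<s\mid z_t=i)\le4sd^{5/2}=\frac1{4d}.$$
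Slabs have VC dimension $O(d)$. Apply the VC inequality and a union bound over $i$ and over sample sizes $r\ge N$. With probability at least $0.9$, Assumption 4 holds with $\rho=1/(2d)$ and some $N$ polynomial in $d$.

For large $d$ the noise is low, so $R$ is polynomial in $d$. Run the algorithm with $\delta=0.1$ for $mR+1$ steps. Some subsystem then has more than $R$ samples, and the right side of (4) is below $1/4$. Rounding the first $d$ coordinates of the $m$ estimates gives a list containing $x$. The total failure probability is at most $0.3+o(1)$. ∎
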